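# A Gaussian Model for Quantum State Testing with Entangled Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests on copies of a $d$-dimensional state $\rho$ whose eigenvalues are all $\Theta(1/d)$. Around the maximally mixed state, the quantum Ingster–Suslina method of O'Donnell and Wadhwa sees only Hilbert–Schmidt inner products, so it cannot tell whether the states being tested commute. We ask whether the true copy complexity can tell.

We show that it cannot. For *every* testing problem on such states, $n$ copies of $\rho$ are worth, up to constant factors, one classical observation of $\rho+G/\sqrt n$, where $G$ is a GUE matrix. Both hypotheses may be composite, and no relation between $n$ and $d$ is needed. The equivalence extends to estimation and to the Holevo information. As the condition number tends to $1$, the constants disappear and the optimal error probabilities agree, uniformly in the dimension. All this holds even when no measurement can produce the Gaussian observation. Around a general state with eigenvalues $\lambda_i$, we prove lower and upper bounds using noise variances $\sqrt{\lambda_i\lambda_j}$ and $\max(\lambda_i,\lambda_j)$ respectively, and show that off-diagonal instances attain both.

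## 1 Introduction

Consider a tester that holds $n$ copies of an unknown state $\rho\in\mathbb C^{d\times d}$ and must decide which of two given sets contains it. The best understood example is state certification, where one set is a single state $\sigma$ and the other consists of all states $\epsilon$-far from it. Its worst-case copy complexity is $\Theta(d/\epsilon^2)$ [OW15, BOW19], and O'Donnell and Wadhwa [OW25] gave nearly optimal bounds for each $\sigma$.

Their lower bounds come from a quantum Ingster–Suslina method. For $\sigma=I/d$ and a random alternative $\rho=\sigma+\Delta$, it reads
$$1+\mathrm D_{\chi^2}\big(\mathbb E\rho^{\otimes n}\,\big\|\,\sigma^{\otimes n}\big)\le \mathbb E\exp\big(nd\operatorname{tr}(\Delta\Delta')\big),\tag{1.1}$$
where $\Delta'$ is an independent copy of $\Delta$.

The right-hand side has a classical meaning. Let $G$ be a GUE matrix with $\mathbb E|G_{ij}|^2=1/d$. Then that expression is exactly the second moment of the likelihood ratio for an observer who is handed the matrix $\rho+G/\sqrt n$. Such an observer reads all Pauli coefficients of $\rho$ at once, each to accuracy $n^{-1/2}$, which a quantum tester cannot do. One might therefore suspect that (1.1) is tight for mixedness testing only because a single observable, the average swap, happens to solve that problem. This leads to our question:

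> *Is there any testing problem on nearly maximally mixed states for which $n$ copies of $\rho$ are much less useful, or much more useful, than the classical matrix $\rho+G/\sqrt n$?*

### 1.1 Our Results

We work with a class of problems that includes testing.

**Definition 1.1 (Tasks and risks).** A *task* consists of a set $\mathcal S$ of states on $\mathbb C^d$, a finite set of answers $\mathcal Y\subset\mathbb R^K$, and a map $\psi:\mathcal S\to\mathcal Y$. The *risk* of an algorithm with output $y\in\mathcal Y$ is $\sup_{\rho\in\mathcal S}\mathbb E|y-\psi(\rho)|^2$. Let $R(n)$ be the least risk of a measurement on $\rho^{\otimes n}$. Let $R_G(t)$ be the least risk of a randomized algorithm that observes $\rho+G/\sqrt t$. We call $t$ the *precision*.

When $\mathcal Y=\{0,1\}$ we speak of a *testing task*, and the risk is the worst-case error probability. Taking $\mathcal Y=\{e_1,\dots,e_K\}/\sqrt2$ gives the error probability for $K$ hypotheses. Taking a fine grid gives mean squared error.

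Our first theorem answers the question in the negative.

**Theorem 1.2.** *If all states of a task have their eigenvalues in $[\alpha/d,\kappa/d]$, where $\alpha>0$, then for every $n\ge1$,*
$$\tfrac12\,R_G(n/\alpha)\le R(n)\le 4\,R_G(n/\kappa).$$

Suppose a testing task needs precision $t^*$ to reach error $1/3$. By majority voting, its copy complexity is then between $\Omega(\alpha t^*)$ and $O(1+\kappa t^*)$. The number $t^*$ depends only on the labels $\psi(\rho)$ and the distances $\sqrt d\,\|\rho-\rho'\|_2$. So for constant $\alpha$ and $\kappa$, Hilbert–Schmidt geometry determines the copy complexity up to constants.

The factors $\alpha$ and $\kappa$ are needed even classically. Moving a tiny mass $u$ between two eigenvalues of size $c/d$ takes $\Theta(c/(du^2))$ copies to detect, but precision $\Theta(1/(du^2))$.

When $\alpha$ and $\kappa$ approach $1$, the factors $\frac12$ and $4$ can be removed as well.

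**Theorem 1.3.** *For every $\eta\in(0,1)$ there is an $\epsilon>0$ such that the following holds for all $d$ and $n$. If all states of a testing task have their eigenvalues in $[(1-\epsilon)/d,(1+\epsilon)/d]$, then*
$$R_G\big((1+\eta)n\big)-\eta\le R(n)\le R_G\big(n/(1+\eta)\big)+\eta.$$

For information, there is no loss beyond $\alpha$ and $\kappa$.

**Theorem 1.4.** *Let $\rho$ be drawn from a finite ensemble of states with eigenvalues in $[\alpha/d,\kappa/d]$, where $\alpha>0$. Let $\chi(n)$ be the Holevo information of the ensemble $\rho^{\otimes n}$, and let $I_G(t)$ be the mutual information between $\rho$ and $\rho+G/\sqrt t$. Then for every $n\ge1$,*
$$I_G(n/\kappa)\le\chi(n)\le I_G(n/\alpha).$$

Theorem 1.2 is a special case of an instance-dependent statement. Fix a state $\sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succ0$. Define $R_{\rm geo}$ and $R_{\max}$ like $R_G$, but with $\mathbb E|G_{ij}|^2$ equal to $\sqrt{\lambda_i\lambda_j}$ and $\max(\lambda_i,\lambda_j)$ respectively.

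**Theorem 1.5.** *For every task and every $n\ge1$:*

1. *if $\rho\succeq\alpha\sigma$ for all $\rho\in\mathcal S$, then $R(n)\ge\frac12R_{\rm geo}(n/\alpha)$;*
2. *if $\rho\preceq\kappa\sigma$ for all $\rho\in\mathcal S$, then $R(n)\le4R_{\max}(n/\kappa)$.*

Suppose the states are block-diagonal with respect to the dyadic buckets of $\sigma$, as in the main instance of [OW25]. Entries outside the blocks are then pure noise, and inside them the two variances differ by a factor of at most $\sqrt2$. The two bounds therefore match for constant $\alpha$ and $\kappa$. For off-diagonal perturbations between distant buckets, we show that each bound is attained by some task and that no choice of variance between the buckets serves all tasks (Proposition 7.4).

We derive three consequences for nearly maximally mixed states in Section 7.

- Unphysical maps, such as transposition or the inverse of a depolarizing channel of constant rate, can in effect be applied to the input of any tester at constant overhead.
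- Measuring each copy with a fixed $2$-design costs a factor of $\Theta(d)$ for every testing task.
- Sparse Pauli perturbations have the classical Ingster–Donoho–Jin detection boundary, with the same constant, whatever the commutation relations.

All of our results concern the number of copies. We make no claim about running time.

### 1.2 Related Work

**Quantum Property Testing.** Beyond certification, tight or nearly tight bounds are now known for estimating the spectrum, the entropy and the trace distance [FOW26, Wan26, BST26, CGW26a, CGW26b]. Those problems are unitarily invariant, and the algorithms apply to all states. We require eigenvalue bounds, but the task is arbitrary. We know of no earlier two-sided reduction of arbitrary quantum testing problems to a classical model that holds in every dimension.

**Local Asymptotic Normality.** Kahn and Guţă [KG09] approximate $\rho^{\otimes n}$ by a classical–quantum Gaussian model, in fixed dimension and in a neighborhood that shrinks with $n$. See [BGN18] for pure states in infinite dimension and [KLY26] for applications to testing. Classically, Carter [Car02] approximates multinomial data by Gaussian data once the sample is much larger than the alphabet.

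**Unbiased Estimation.** The quantum Hoeffding decomposition is due to Guţă and Butucea [GB10]. It is used in [BST26, CGW26a] to bound the variance of trace-polynomial estimators by derivatives of their means. These are the closest works to ours in technique, and Lemma 4.2 is a Poissonized form of their calculation. Lemma 4.3 is a bound in the style of Bhattacharyya [Bha46]. Our contribution is to match both bounds with one Gaussian identity and to deduce a comparison of entire models.

**Comparison of Experiments.** Comparing experiments through unbiased estimators is a classical idea [Tor91]. Our approach was also suggested by the $\chi^2$ characterization of the "less noisy" order on classical channels [MP18].

## 2 Technical Overview

### 2.1 Prior Gaussian Approximations

The approximations of [KG09, Car02] convert the *data* of one model into the data of the other. This is impossible in our setting. For fixed $n$ and large $d$, no measurement of $\rho^{\otimes n}$ has an outcome resembling $\rho+G/\sqrt n$ for all nearly mixed $\rho$ (Proposition 7.5).

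### 2.2 Our Comparison

We convert *estimators* instead. An estimator has a mean $F(\rho)$. In the Gaussian model its second moment is exactly
$$\sum_{k\ge0}\frac{|\nabla^kF(\rho)|^2}{k!\,t^k}.$$
Every observable on $n$ copies with mean $F$ has second moment at least this series at $t=n/\alpha$. Conversely, on a Poisson number of copies with mean $n$, some observable with mean $F$ has second moment at most the series at $t=n/\kappa$.

The converted estimator may be unbounded, but this does no harm. A good test has mean near the correct answer and small variance, and conversion preserves both properties. For vector-valued answers the converted coordinates need not commute, and the pretty good measurement combines them at the cost of a factor of $2$.

### 2.3 Removing the Constants

Mean squared error controls the error probability only up to a constant. To do better, we compare a family of weighted quadratic losses, and we also allow non-Hermitian estimators. The Hermitian and non-Hermitian optima are both trapped between Gaussian optima at two nearby precisions.

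If those Gaussian optima are close, the quantum problem is nearly commutative, and the family of losses determines its error probability. They need not be close at a phase transition. However, they are bounded and monotone in the precision, so they are close in some nearby window.

### Organization

Section 3 sets up coordinates and risks, and Section 4 converts estimators. Section 5 proves Theorems 1.2, 1.4 and 1.5, and Section 6 proves Theorem 1.3. Section 7 gives the consequences and the limits of the equivalence.

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $z\cdot z'=\sum_a z_az'_a$.

### 3.1 Coordinates

Fix $\sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succ0$. A *profile* is a symmetric array $w$ of positive numbers with $w_{ii}=\lambda_i$. It defines an inner product
$$\langle X,X'\rangle_w=\sum_{i,j}\overline{X_{ij}}X'_{ij}/w_{ij},$$
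which is real on Hermitian matrices. The noise matrix with $\mathbb E|G_{ij}|^2=w_{ij}$ is the standard Gaussian vector of this real space. We denote the associated risk by $R_w$. For $\sigma=I/d$, both profiles of Theorem 1.5 give $R_G$.

Since $\langle\sigma,X\rangle_w=\operatorname{tr}X$, the state $\sigma$ is orthogonal to the traceless matrices. Let $E_1,\dots,E_D$, with $D=d^2-1$, be an orthonormal basis of the traceless Hermitian matrices, and write
$$\rho_x=\sigma+\sum_ax_aE_a.$$
Observing $\rho_x+G/\sqrt t$ is equivalent to observing $Y=x+g/\sqrt t$ with $g\sim N(0,I_D)$, because the component along $\sigma$ is independent noise.

Define Hermitian matrices $O_a$ by $(O_a)_{ij}=(E_a)_{ij}/w_{ij}$, and put $O_z=\sum_az_aO_a$ for $z\in\mathbb C^D$. Orthonormality gives
$$\operatorname{tr}(\rho_xO_z)=z\cdot x,\qquad \sum_{i,j}w_{ij}|(O_z)_{ij}|^2=|z|^2.\tag{3.1}$$
For any complex matrix $X$, Bessel's inequality applied to the matrix $(w_{ij}X_{ij})$ gives
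$$\sum_a|\operatorname{tr}(E_aX)|^2\le\sum_{i,j}w_{ij}|X_{ij}|^2.\tag{3.2}$$
Finally, for $\omega\succeq0$ and Hermitian $A$, the AM–GM inequality in an eigenbasis of $\omega$ gives
$$\operatorname{tr}(\omega^{1/2}A\,\omega^{1/2}A)\le\operatorname{tr}(\omega A^2).\tag{3.3}$$

### 3.2 Bayes Risk and Quadratic Risk

A *prior* is a finitely supported distribution $\pi$ on $\mathcal S$. Let $r(n)$ and $r_w(t)$ be the least average losses under $\pi$ in the two models. Both are nonincreasing.

**Fact 3.1.** *$R(n)=\sup_\pi r(n)$ and $R_w(t)=\sup_\pi r_w(t)$.*

This is the minimax theorem. The algorithms form a compact convex set (weak-$*$ compact in the Gaussian case), on which the expected loss at each state is affine and continuous.

Given a prior, define the *quadratic risks*
$$q(n)=\sum_{k=1}^K\inf_{A=A^\dagger}\mathbb E\operatorname{tr}\big(\rho^{\otimes n}(A-\psi_k(\rho))^2\big),\qquad q_w(t)=\sum_{k=1}^K\inf_f\mathbb E\big(f(Y)-\psi_k(\rho)\big)^2.$$
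Polynomials are dense in $L^2$ of a finite Gaussian mixture. Hence here, and in the similar infima below, $f$ may be taken to be a polynomial.

The next lemma is the Barnum–Knill argument [BK02] for squared loss; see also [MLW25].

**Lemma 3.2.** *$q(n)\le r(n)\le2q(n)$ and $q_w(t)\le r_w(t)\le2q_w(t)$.*

*Proof.* Given a POVM $(M_y)$, put $A_k=\sum_yy_kM_y$. Kadison's inequality gives $(A_k-c)^2\preceq\sum_y(y_k-c)^2M_y$ for real $c$. Hence $q(n)\le r(n)$.

Conversely, put
$$\omega_y=\mathbb E\big[\mathbf 1_{\psi(\rho)=y}\,\rho^{\otimes n}\big],\qquad\omega=\sum_y\omega_y,\qquad B_k=\sum_yy_k\omega_y.$$
On the support of $\omega$, use the POVM $M_y=\omega^{-1/2}\omega_y\omega^{-1/2}$. Its outcome has the same distribution as $\psi(\rho)$, so
$$\mathbb E(y_k-\psi_k)^2=2\big(\mathbb E\psi_k^2-\|\omega^{-1/4}B_k\omega^{-1/4}\|_2^2\big).$$
For Hermitian $A$, inequality (3.3) and completing the square give
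$$\mathbb E\operatorname{tr}\big(\rho^{\otimes n}(A-\psi_k)^2\big)\ge\mathbb E\psi_k^2-2\operatorname{tr}(B_kA)+\|\omega^{1/4}A\omega^{1/4}\|_2^2\ge\mathbb E\psi_k^2-\|\omega^{-1/4}B_k\omega^{-1/4}\|_2^2.$$
Summing over $k$ yields $r(n)\le2q(n)$.

In the Gaussian model, $q_w$ is the expected posterior variance of $\psi$. No algorithm does better, and a sample from the posterior has twice this loss. ∎

## 4 Converting Unbiased Estimators

For a polynomial $F$ on $\mathbb R^D$ with complex coefficients, let $\nabla^kF$ be the tensor of all its ordered $k$th partial derivatives. Put
$$V_t(F,x)=\sum_{k\ge0}\frac{|\nabla^kF(x)|^2}{k!\,t^k}.$$
Let $\bar F$ be the polynomial with conjugated coefficients. For any $D\times D$ matrix $C$ and real $x$,
$$\bar F(\partial_z)F(\partial_{z'})\,e^{z\cdot x+z'\cdot x+z\cdot Cz'}\Big|_{z=z'=0}=\sum_{k\ge0}\frac1{k!}\big\langle\nabla^kF(x),C^{\otimes k}\nabla^kF(x)\big\rangle.\tag{4.1}$$
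To see this, expand $e^{z\cdot Cz'}$ and use
$$F(\partial_z)\big[z_{a_1}\cdots z_{a_k}e^{z\cdot x}\big]_{z=0}=\partial_{a_1}\cdots\partial_{a_k}F(x).$$

### 4.1 Warmup: The Gaussian Model

We begin with a standard Hermite identity, proved in a way that extends to quantum copies.

**Lemma 4.1.** *Fix $t>0$ and let $Y=x+g/\sqrt t$. The map sending $f$ to $F(x)=\mathbb Ef(Y)$ is a linear bijection on polynomials. It fixes constants, commutes with conjugation, and satisfies*
$$\mathbb E|f(Y)|^2=V_t(F,x).$$

*Proof.* Let $e_z(y)=\exp(z\cdot y-z\cdot z/(2t))$. Then
$$\mathbb Ee_z(Y)=e^{z\cdot x},\qquad \mathbb E\,e_z(Y)e_{z'}(Y)=e^{z\cdot x+z'\cdot x+z\cdot z'/t}.$$
Given $F$, put $f=F(\partial_z)e_z|_{z=0}$. The first identity shows that $f$ has mean $F$. The second, with (4.1) for $C=I/t$, gives its second moment. Since $f$ equals $F$ plus terms of lower degree, every polynomial arises exactly once in this way. ∎

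### 4.2 From Polynomials to Observables

**Lemma 4.2.** *Use the profile $w_{ij}=\max(\lambda_i,\lambda_j)$, and let $N\sim\mathrm{Poi}(m)$. To each polynomial $F$ one can assign operators $A_0,A_1,\dots$, with $A_N$ acting on $N$ copies, such that for every state $\rho_x\preceq\kappa\sigma$,*
$$\mathbb E_N\operatorname{tr}\big(\rho_x^{\otimes N}A_N^\dagger A_N\big)\le V_{m/\kappa}(F,x).$$
*The assignment is linear, sends $1$ to the identity, and sends $\bar F$ to $A_N^\dagger$.*

*Proof.* Put
$$A_N=F(\partial_z)\,(I+O_z/m)^{\otimes N}\Big|_{z=0}.$$
As a polynomial in $z$, the tensor power has Hermitian coefficients and constant term $I$. This proves the last sentence of the lemma.

Let $\Gamma_{ab}=\operatorname{tr}(\rho_xO_aO_b)$. By (3.1) and the formula $\mathbb Eu^N=e^{m(u-1)}$,
$$\mathbb E_N\Big[\operatorname{tr}\big(\rho_x(I+O_z/m)(I+O_{z'}/m)\big)^N\Big]=e^{z\cdot x+z'\cdot x+z\cdot\Gamma z'/m}.$$
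The series converges locally uniformly in $(z,z')$, so we may differentiate it termwise. By (4.1),
$$\mathbb E_N\operatorname{tr}\big(\rho_x^{\otimes N}A_N^\dagger A_N\big)=\sum_k\frac{\langle\nabla^kF(x),\Gamma^{\otimes k}\nabla^kF(x)\rangle}{k!\,m^k}.$$
For every $z\in\mathbb C^D$, the hypothesis and (3.1) give
$$0\le\langle z,\Gamma z\rangle=\operatorname{tr}(\rho_xO_z^\dagger O_z)\le\kappa\sum_{i,j}\lambda_j|(O_z)_{ij}|^2\le\kappa|z|^2.$$
Hence $\Gamma^{\otimes k}\preceq\kappa^kI$, which completes the proof. ∎

Noncommutativity enters only through the imaginary part of $\Gamma$, and the bound $\Gamma\preceq\kappa I$ already accounts for it.

### 4.3 From Observables to Polynomials

**Lemma 4.3.** *Use the profile $w_{ij}=\sqrt{\lambda_i\lambda_j}$. Let $A$ be an operator on $n\ge1$ copies, and put $F(x)=\operatorname{tr}(A\rho_x^{\otimes n})$. Assume that $A$ is Hermitian or that $\sigma=I/d$. Then for every state $\rho_x\succeq\alpha\sigma$,*
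$$V_{n/\alpha}(F,x)\le\operatorname{tr}\big(\rho_x^{\otimes n}A^\dagger A\big).$$

*Proof.* Write $\rho=\rho_x$. Equip $\mathbb C^{d\times d}$ with the inner product
$$(X,X')=\begin{cases}\operatorname{tr}(\rho X^\dagger X')&\text{if }\sigma=I/d,\\ \operatorname{tr}(\rho^{1/2}X^\dagger\rho^{1/2}X')&\text{otherwise.}\end{cases}$$
In both cases,
$$(I,X)=\operatorname{tr}(\rho X),\qquad (X,X)\ge\alpha\sum_{i,j}w_{ij}|X_{ij}|^2.\tag{4.2}$$
In the second case the inequality follows by applying $\rho^{1/2}\succeq\sqrt\alpha\,\sigma^{1/2}$ twice. For the $n$th tensor power of the inner product, we have $(A,A)\le\operatorname{tr}(\rho^{\otimes n}A^\dagger A)$. This is an equality in the first case, and it is (3.3) in the second. So it suffices to show that $V_{n/\alpha}(F,x)\le(A,A)$.

Define $T:\mathbb C^{d\times d}\to\mathbb C^{1+D}$ by
$$T(X)=\big(\operatorname{tr}(\rho X),\ \sqrt\alpha\operatorname{tr}(E_1X),\ \dots,\ \sqrt\alpha\operatorname{tr}(E_DX)\big).$$
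Write $X=cI+X_0$ with $\operatorname{tr}(\rho X_0)=0$. Since the $E_a$ are traceless, (3.2) and (4.2) give
$$|T(X)|^2=|c|^2+\alpha\sum_a|\operatorname{tr}(E_aX_0)|^2\le|c|^2+(X_0,X_0)=(X,X).$$
Thus $T$ is a contraction between Hilbert spaces, and so is $T^{\otimes n}$.

Averaging $A$ over permutations of the copies preserves $F$ and does not increase $(A,A)$. We may therefore assume that $A$ is permutation invariant. With $(n)_k=n(n-1)\cdots(n-k+1)$, we then have
$$\partial_{a_1}\cdots\partial_{a_k}F(x)=(n)_k\operatorname{tr}\big(A\,(E_{a_1}\otimes\cdots\otimes E_{a_k}\otimes\rho^{\otimes(n-k)})\big).$$
Group the coordinates of $T^{\otimes n}A$ by the number $k$ of tensor factors containing some $E_a$. This yields
$$(A,A)\ge|T^{\otimes n}A|^2=\sum_{k=0}^n\binom nk\frac{\alpha^k|\nabla^kF(x)|^2}{(n)_k^2}=\sum_{k=0}^n\frac{\alpha^k|\nabla^kF(x)|^2}{k!\,(n)_k}\ge V_{n/\alpha}(F,x),$$
where the last step uses $(n)_k\le n^k$ and $\deg F\le n$. ∎

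## 5 Comparison Theorems

### 5.1 Risk

*Proof of Theorems 1.5 and 1.2.* By Fact 3.1 we may fix a prior.

For part 1, let $A$ be Hermitian with mean $F$. Let $f$ be the real polynomial with mean $F$ at precision $n/\alpha$. At each state $\rho$, apply Lemmas 4.1 and 4.3 to $A-\psi_k(\rho)$. This gives
$$\mathbb E_Y\big(f(Y)-\psi_k(\rho)\big)^2\le\operatorname{tr}\big(\rho^{\otimes n}(A-\psi_k(\rho))^2\big).$$
Hence $q_{\rm geo}(n/\alpha)\le q(n)$, and Lemma 3.2 gives $r_{\rm geo}(n/\alpha)\le2r(n)$.

For part 2, let $N\sim\mathrm{Poi}(n)$. Let $f$ be a real polynomial with mean $F$ at precision $n/\kappa$. The operators $A_N$ of Lemma 4.2 are Hermitian, and that lemma assigns $A_N-\psi_k(\rho)$ to $F-\psi_k(\rho)$. Averaging over the prior and optimizing $f$ for each $k$ gives
$$\mathbb E\,q(N)\le q_{\max}(n/\kappa).$$
A Poisson variable with integer mean $n$ has median $n$, so $\Pr[N\le n]\ge\frac12$. Therefore
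$$\tfrac12r(n)\le\mathbb E\,r(N)\le2\,\mathbb E\,q(N)\le2q_{\max}(n/\kappa)\le2r_{\max}(n/\kappa).$$

Theorem 1.2 is the case $\sigma=I/d$. ∎

### 5.2 Holevo Information

We use Kosaki's formula for the relative entropy [Kos86]. For states $\tau,\omega$ with $\ker\omega\subseteq\ker\tau$, and $s>0$, put
$$K_s(\tau,\omega)=\inf_A\Big[\operatorname{tr}\big(\tau(I-A)^\dagger(I-A)\big)+s^{-1}\operatorname{tr}(\omega AA^\dagger)\Big].$$
Then
$$S(\tau\|\omega)=\int_0^\infty\Big(\frac1{1+s}-K_s(\tau,\omega)\Big)\frac{ds}s.\tag{5.1}$$
To check this, let $(a_j,u_j)$ and $(b_i,v_i)$ be the eigenpairs of $\tau$ and $\omega$. Minimizing over each entry $\langle v_i,Au_j\rangle$ gives
$$K_s=\sum_{i,j}|\langle v_i,u_j\rangle|^2\frac{a_jb_i}{sa_j+b_i},$$
and (5.1) follows by termwise integration. The integrand is nonnegative, as the choice $A=\frac{s}{1+s}I$ shows. The same formula holds for probability densities, with functions in place of operators.

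*Proof of Theorem 1.4.* Fix a state $\rho$ of the ensemble. Let $K_s(n)$ be the value of $K_s$ between $\rho^{\otimes n}$ and the average $n$-copy state. Let $K_s^G(t)$ be its value between the law of $Y$ given $\rho$ and the average law of $Y$.

Applying Lemmas 4.1 and 4.3 to $I-A$ and $A^\dagger$ gives $K_s^G(n/\alpha)\le K_s(n)$. Applying Lemmas 4.1 and 4.2 to $1-F$ and $\bar F$ gives $\mathbb EK_s(N)\le K_s^G(n/\kappa)$ for $N\sim\mathrm{Poi}(n)$. Substitute these into (5.1) and average over $\rho$, to get
$$\chi(n)\le I_G(n/\alpha),\qquad I_G(n/\kappa)\le\mathbb E\chi(N).$$

Finally, $\chi(n)=S(\mathbb E\rho^{\otimes n})-n\,\mathbb ES(\rho)$ is concave in $n\ge0$ by strong subadditivity. Jensen's inequality gives $\mathbb E\chi(N)\le\chi(n)$. ∎

## 6 Exact Error Probabilities

In this section $\sigma=I/d$ and $\mathcal Y=\{0,1\}$. We fix a prior on states with eigenvalues in $[\alpha/d,\kappa/d]$, where $\alpha>0$.

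For $\ell\in[0,1]$ and $s\in[1,2]$, put $h(\ell)=\min(\ell,1-\ell)$ and
$$\phi_s(\ell)=\min_{a\in\mathbb C}\big[(1-\ell)|a|^2+s\ell|1-a|^2\big]=\frac{s\ell(1-\ell)}{1-\ell+s\ell}\in[0,1].$$
The minimizer is $a_s(\ell)=s\ell/(1-\ell+s\ell)$. We write $\mu(f)$ for $\int f\,d\mu$.

### 6.1 Posterior Distributions

In the Gaussian model, let $\mu_t$ be the law of the posterior probability $\Pr[\psi=1\mid Y]$. Conditioning on $Y$ shows that $r_G(t)=\mu_t(h)$ and
$$\mu_t(\phi_s)=\inf_f\mathbb E\big[\mathbf 1_{\psi=0}|f(Y)|^2+s\,\mathbf 1_{\psi=1}|1-f(Y)|^2\big].\tag{6.1}$$
This quantity is nonincreasing in $t$, since an observer can add noise.

For a quantum counterpart we use Matsumoto's reverse test [Mat13]. Define $\omega_0,\omega_1,\omega$ on $n$ copies as in Lemma 3.2. Let $(\ell_i,e_i)$ be the eigenpairs of $\omega^{-1/2}\omega_1\omega^{-1/2}$, and put $v_i=\omega^{1/2}e_i$. The $v_i$ form a basis, not necessarily orthogonal, and
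$$\omega_1=\sum_i\ell_i\,v_iv_i^\dagger,\qquad\omega_0=\sum_i(1-\ell_i)\,v_iv_i^\dagger.$$
Let $\nu_n=\sum_i|v_i|^2\delta_{\ell_i}$, a probability measure on $[0,1]$. For every operator $A$, completing the square gives
$$\operatorname{tr}(\omega_0A^\dagger A)+s\operatorname{tr}\big(\omega_1(I-A)^\dagger(I-A)\big)=\nu_n(\phi_s)+\sum_i(1-\ell_i+s\ell_i)\,|Av_i-a_s(\ell_i)v_i|^2.\tag{6.2}$$
So $\nu_n(\phi_s)$ is the minimum of the left side over all operators. In particular it is nonincreasing in $n$. For $s=1$, the minimum over *Hermitian* operators is $q(n)$. The gap between these two minima controls how far the testing problem is from a classical one.

**Lemma 6.1.** *$\nu_n(h)\le r(n)\le\nu_n(h)+2\sqrt{q(n)-\nu_n(\phi_1)}$.*

*Proof.* A test $0\preceq M\preceq I$ has error
$$\sum_i\big[(1-\ell_i)\langle v_i,Mv_i\rangle+\ell_i\langle v_i,(I-M)v_i\rangle\big]\ge\nu_n(h).$$

For the upper bound, let $A=\sum_ja_j\Pi_j$ be the spectral decomposition of a Hermitian operator attaining $q(n)$. Let the random pair $(\ell,a)$ equal $(\ell_i,a_j)$ with probability $|\Pi_jv_i|^2$. By (6.2) with $s=1$,
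$$\mathbb E(a-\ell)^2=\sum_i|Av_i-\ell_iv_i|^2=q(n)-\nu_n(\phi_1).$$
The test $M=\sum_{a_j>1/2}\Pi_j$ has error $\mathbb E[(1-\ell)\mathbf 1_{a>1/2}+\ell\,\mathbf 1_{a\le1/2}]$. The integrand exceeds $h(\ell)$ only when $\frac12$ lies between $a$ and $\ell$. The excess is then $|1-2\ell|\le2|a-\ell|$. Cauchy–Schwarz completes the proof. ∎

Enumerate the rationals in $[1,2]$ as $s_1=1,s_2,s_3,\dots$, and put
$$\operatorname{dist}(\mu,\nu)=\sum_{j\ge1}2^{-j}\,|\mu(\phi_{s_j})-\nu(\phi_{s_j})|.$$

**Lemma 6.2.** *For every $\eta>0$ there is a $\xi>0$ such that any probability measures $\mu,\nu$ on $[0,1]$ with $\operatorname{dist}(\mu,\nu)\le2\xi$ satisfy $|\mu(h)-\nu(h)|\le\eta/2$.*

*Proof.* Otherwise, weak compactness gives $\mu,\nu$ with $\mu(h)\ne\nu(h)$ and $\mu(\phi_s)=\nu(\phi_s)$ for all $s\in[1,2]$. For $1\le s<2$,
$$\phi_s(\ell)/s=\ell(1-\ell)\sum_{j\ge0}(1-s)^j\ell^j.$$
So the measures $\ell(1-\ell)\,d\mu$ and $\ell(1-\ell)\,d\nu$ have the same moments, and $\mu$ and $\nu$ agree on $(0,1)$. Since $h(0)=h(1)=0$, this is a contradiction. ∎

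### 6.2 Proof of Theorem 1.3

By Fact 3.1 it suffices to prove the theorem for the Bayes risks, with $\epsilon$ independent of the prior.

**Parameters.** Take $\xi$ from Lemma 6.2, decreased if necessary so that $2\sqrt{3\xi}\le\eta/2$. Let $J=\lceil1/\xi\rceil$, define $\gamma$ by $(1+\gamma)^{4J}=1+\eta$, and put $n_0=2/(\gamma^2\xi)$. Choose $\epsilon\le\eta/(2n_0)$ so small that $\kappa=1+\epsilon$ and $1/\alpha=1/(1-\epsilon)$ are at most $1+\gamma$. All of these depend only on $\eta$.

**Few copies.** Suppose $n<n_0$. Every state $\rho_x$ of the task satisfies $\|\rho_x^{\otimes n}-\sigma^{\otimes n}\|_1\le n\epsilon$ and $|x|\le\epsilon$. For $t\le2n_0$, the law of $Y$ is therefore within total variation distance $\epsilon\sqrt{2n_0}\le\eta$ of its law at $x=0$. So $r(n)$ and $r_G(t)$ both lie in $[r(0)-\eta,r(0)]$, and the claim follows.

**Stable windows.** Now suppose $n\ge n_0$. For $t\ge n_0/2$, put
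$$m=(1+\gamma)t,\qquad n_t=\lceil(1+\gamma)^2t\rceil,\qquad t'=(1+\gamma)^4t.$$
Since $t\ge1/\gamma$, we have $n_t\le(1+\gamma)^3t$. Thus $m/\kappa\ge t$ and $t\le n_t\le n_t/\alpha\le t'$. For $N\sim\mathrm{Poi}(m)$, Chebyshev's inequality gives $\Pr[N>n_t]\le1/(\gamma^2t)\le\xi$.

Apply Lemmas 4.1–4.3 to the variational formulas (6.1) and (6.2), as in Section 5.1. This gives
$$\mu_{t'}(\phi_s)\le\nu_{n_t}(\phi_s),\qquad\mathbb E\,\nu_N(\phi_s)\le\mu_t(\phi_s),\qquad\mathbb E\,q(N)\le\mu_t(\phi_1).$$
The first inequality uses Lemma 4.3 for non-Hermitian operators. Both $\nu_N(\phi_s)$ and $q(N)$ lie in $[0,1]$ and are nonincreasing in $N$. Hence
$$\mu_{t'}(\phi_s)\le\nu_{n_t}(\phi_s)\le\mu_t(\phi_s)+\xi,\qquad q(n_t)\le\mu_t(\phi_1)+\xi.\tag{6.3}$$

Let $\Phi(t)=\sum_j2^{-j}\mu_t(\phi_{s_j})$, a nonincreasing function with values in $[0,1]$. Call the window $[t,t']$ *stable* if $\Phi(t)-\Phi(t')\le\xi$. For a stable window, (6.3) gives
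$$\operatorname{dist}(\nu_{n_t},\mu_t)\le2\xi,\qquad q(n_t)-\nu_{n_t}(\phi_1)\le3\xi.$$
Lemmas 6.1 and 6.2 then show that
$$|r(n_t)-r_G(t)|\le\eta/2+2\sqrt{3\xi}\le\eta.\tag{6.4}$$

**Conclusion.** The interval $[n/(1+\eta),n]$ is the union of $J$ consecutive windows. Since $\Phi$ drops by at most $1$ in total, one of them is stable. For that window, (6.4) and monotonicity give
$$r(n)\le r(n_t)\le r_G(t)+\eta\le r_G\big(n/(1+\eta)\big)+\eta.$$
Likewise $[n,(1+\eta)n]$ contains a stable window, for which
$$r(n)\ge r(n_t)\ge r_G(t)-\eta\ge r_G\big((1+\eta)n\big)-\eta.$$
This proves Theorem 1.3. ∎

## 7 Consequences and Limits

### 7.1 Unphysical Maps and Fixed Measurements

**Corollary 7.1.** *Let $\mathcal L$ be a linear map from Hermitian $d\times d$ matrices to Hermitian $d'\times d'$ matrices, with $\sqrt{d'}\,\|\mathcal LX\|_2\le c\sqrt d\,\|X\|_2$. Suppose that every $\rho\in\mathcal S$ satisfies $\rho\preceq\kappa I/d$, and that $\mathcal L\rho$ is a state with $\mathcal L\rho\succeq\alpha I/d'$. If a task has risk $\delta$ given $n$ copies of $\mathcal L\rho$, then it has risk at most $8\delta$ given $\lceil\kappa c^2n/\alpha\rceil$ copies of $\rho$.*

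*Proof.* Apply $\mathcal L$ to a Gaussian observation of $\rho$ at precision $c^2n/\alpha$. Adding suitable independent Gaussian noise turns the result into an observation of $\mathcal L\rho$ at precision $n/\alpha$. Now use part 1 of Theorem 1.5 in dimension $d'$ and part 2 in dimension $d$. ∎

The map need not be completely positive. Partial transposition and $\rho\mapsto\frac12(\rho\oplus\rho^{T})$ have $c=1$. The inverse of the depolarizing channel of rate $p$ has $c=1/(1-p)$.

Next, let $v_1,\dots,v_{d'}$ be a projective $2$-design in $\mathbb C^d$. Let $R_{\rm des}(n)$ be the least risk when each copy is measured with the POVM $\{\frac d{d'}v_iv_i^\dagger\}$.

**Corollary 7.2.** *Under the hypothesis of Theorem 1.2,*
$$\tfrac12R_G\Big(\frac n{\alpha(d+1)}\Big)\le R_{\rm des}(n)\le4R_G\Big(\frac n{\kappa(d+1)}\Big).$$

*Proof.* An outcome is equivalent to a copy of the diagonal state $\mathcal L\rho=\operatorname{diag}(\frac d{d'}\langle v_i,\rho v_i\rangle)$, whose eigenvalues lie in $[\alpha/d',\kappa/d']$. For traceless $X$, the design property gives $d'\|\mathcal LX\|_2^2=d\|X\|_2^2/(d+1)$. So observing $\mathcal L\rho$ at precision $t$ is equivalent to observing $\rho$ at precision $t/(d+1)$. Apply Theorem 1.2 in dimension $d'$. ∎

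Thus the factor $\Theta(d)$ that such measurements lose in certification [LA24] is lost in every testing task on nearly mixed states.

### 7.2 Sparse Pauli Perturbations

We recall the classical detection boundary [Ing97, DJ04]. For $\beta\in(\frac12,1)$, let
$$a^*(\beta)=\begin{cases}\beta-\frac12&\text{if }\beta\le\frac34,\\(1-\sqrt{1-\beta})^2&\text{otherwise.}\end{cases}$$
Consider testing $N(0,I_L)$ against all mean vectors with $\lceil L^{1-\beta}\rceil$ entries equal to $\sqrt{2a\ln L}$ and the rest zero. As $L\to\infty$, the minimax error tends to $0$ if $a>a^*(\beta)$, and to $\frac12$ if $a<a^*(\beta)$.

**Corollary 7.3.** *Let $P_1,\dots,P_L$ be any distinct non-identity Pauli strings. Consider testing $I/d$ against the states*
$$\frac1d\Big(I+\theta\sum_{j\in S}P_j\Big),\qquad|S|=\lceil L^{1-\beta}\rceil.$$
*Suppose $L\to\infty$, $\theta L^{1-\beta}\to0$ and $n\theta^2/(2\ln L)\to a$. Then $R(n)\to0$ if $a>a^*(\beta)$, and $R(n)\to\frac12$ if $a<a^*(\beta)$.*

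*Proof.* The matrices $P_j/d$ are orthonormal for the profile $w_{ij}=1/d$. So the Gaussian task at precision $t$ is the classical problem with amplitude $\theta\sqrt t$. All eigenvalues are $(1+o(1))/d$, so Theorem 1.3 applies with arbitrarily small $\eta$. ∎

### 7.3 An Off-Diagonal Instance

We now show that both profiles in Theorem 1.5 are needed. Let $0<\tau\le\frac12$, let $k\ge\tau^{-1/2}$ be an integer, and put $u=\frac12\sqrt{\tau(1-\tau)}$. For $U\in U(k)$, define
$$\sigma=\frac1k\begin{pmatrix}(1-\tau)I&0\\0&\tau I\end{pmatrix},\qquad\Delta_U=\frac uk\begin{pmatrix}0&U\\U^\dagger&0\end{pmatrix},\qquad\rho_U=\sigma+\Delta_U.$$
Then $\frac12\sigma\preceq\rho_U\preceq\frac32\sigma$. Task A tests $\sigma$ against $\rho_I$. Task B tests $\sigma$ against all the $\rho_U$.

**Proposition 7.4.** *At error $1/3$, Tasks A and B have copy complexities $\Theta(1/\tau)$ and $\Theta(k/\sqrt\tau)$. With a profile equal to $v/k$ on the off-diagonal blocks, they need precisions $\Theta(v/\tau)$ and $\Theta(kv/\tau)$.*

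So Task A is modeled correctly only by $v=\Theta(1)$, as in the maximum profile. Task B is modeled correctly only by $v=\Theta(\sqrt\tau)$, as in the geometric profile.

*Proof.* In the Gaussian model,
$$\langle\Delta_U,\Delta_V\rangle_w=\frac{2u^2}{vk}\operatorname{Re}\operatorname{tr}(U^\dagger V).$$
Each alternative is thus at squared distance $2u^2/v$ from the null, which settles Task A.

For Task B, the $\chi^2$ test in $2k^2$ real dimensions succeeds at precision $O(kv/u^2)$. For the converse we use the Haar concentration bound of [MM13] in the form given in [OW25]: a mean-zero $\Lambda$-Lipschitz function $f$ on $U(k)$ has $\mathbb Ee^f\le e^{3\Lambda^2/k}$. The function $\operatorname{Re}\operatorname{tr}U$ is $\sqrt k$-Lipschitz. So under the Haar prior, the likelihood ratio has second moment at most $\exp(12t^2u^4/(vk)^2)$. This forces $t=\Omega(kv/u^2)$.

In the quantum model, $\sigma$ and $\rho_I$ are qubit states tensored with $I/k$. Their fidelity is $1-(2-\sqrt3)\tau(1-\tau)$, so Task A takes $\Theta(1/\tau)$ copies.

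The lower bound for Task B follows from part 1 of Theorem 1.5, with $v=\sqrt{\tau(1-\tau)}$. For the upper bound, let $\Pi$ and $\Pi'$ project onto the two blocks, and put
$$H=\mathrm{SWAP}\cdot(\Pi\otimes\Pi'+\Pi'\otimes\Pi).$$
Let $\rho=\sigma+\Delta$, where $\Delta$ is $0$ or some $\Delta_U$. Then $\operatorname{tr}(H(X\otimes\rho))=\operatorname{tr}(X\Delta)$ for all $X$. It follows that
$$\operatorname{tr}(\rho^{\otimes2}H)=\operatorname{tr}\Delta^2,\qquad\operatorname{tr}(\rho^{\otimes3}H_{12}H_{13})=\operatorname{tr}(\rho\Delta^2)\le u^2/k^2.$$
Also $\operatorname{tr}(\rho^{\otimes2}H^2)=2\tau(1-\tau)=8u^2$.

Measure the average of $H$ over all pairs of copies. Its mean is $0$ under the null and $2u^2/k$ under every alternative. Its variance is $O(u^2/(k^2n)+u^2/n^2)$. By Chebyshev's inequality, $n=O(1/u^2+k/u)=O(k/\sqrt\tau)$ copies suffice. ∎

### 7.4 Why the Gaussian Data Cannot Be Produced

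Let $P_1,\dots,P_L$ be pairwise anticommuting Pauli strings, which exist for any $L\ge2$ once $d$ is large enough. Put $\rho_{j,\pm}=(I\pm\epsilon P_j)/d$ with $0<\epsilon<1$.

**Proposition 7.5.** *For every measurement on $n$ copies, there is a $j$ such that its outcome distributions on $\rho_{j,+}$ and $\rho_{j,-}$ are within total variation distance $(1+\epsilon)^n/\sqrt L$.*

*Proof.* By coarse-graining we may assume that the POVM $(M_y)$ has finitely many outcomes, all with $M_y\neq0$. Put $\hat M_y=M_y/\operatorname{tr}M_y$, and let $P_j^S$ apply $P_j$ to the copies in $S\subseteq[n]$. The distance for index $j$ is at most
$$\sum_y\frac{\operatorname{tr}M_y}{d^n}\sum_{|S|\text{ odd}}\epsilon^{|S|}\,\big|\operatorname{tr}(\hat M_yP_j^S)\big|.$$
For odd $|S|$, the operators $P_1^S,\dots,P_L^S$ anticommute, so $\sum_j\operatorname{tr}(\hat M_yP_j^S)^2\le1$. Average over $j$, and use Cauchy–Schwarz and $\sum_y\operatorname{tr}M_y=d^n$. ∎

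When $n\epsilon^2$ is large, the Gaussian observation at precision $n$ separates $\rho_{j,+}$ from $\rho_{j,-}$ almost perfectly, for every $j$. Letting $L\to\infty$, we see that no measurement approximates it, even in the regime of Theorem 1.3.
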